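# Certified Out-of-Distribution Testing: Finite-Sample FDR Control under Stationarity Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal out-of-distribution tests, including GLADE, control the false discovery rate (FDR) when the inliers are exchangeable. When the inliers are merely stationary, the FDR can approach one. We construct a certificate that restores finite-sample FDR control under stationarity alone. It needs no mixing or ergodicity condition and allows any ratio of calibration size to test size. The score may be fitted and selected arbitrarily within a prespecified class. On independent or geometrically mixing streams with a fixed fraction of outliers, certifying GLADE costs no asymptotic power. Two lower bounds identify what stationarity does cost. At level $\alpha$ and equal sample sizes, detection requires order $\alpha^{-3}$ outliers, which we attain up to a logarithmic factor; order $\alpha^{-1}$ suffices under exchangeability. Short bursts of outliers can be reliably detected when the test sample is less than a fraction $\alpha$ of the data, and not when it is more.

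## 1 Introduction

Out-of-distribution (OOD) tests are often applied to streams, such as network flows or sensor readings. A clean stretch supplies calibration data, and the next stretch is searched for outliers. GLADE (Anonymous, 2026) learns a score for this task with the help of auxiliary outlier categories. It then applies the Benjamini–Hochberg procedure (BH; Benjamini & Hochberg, 1995) to conformal p-values. Its main validity theorem gives $\mathrm{FDR}\le\alpha$ provided that the inliers are conditionally exchangeable and the learning is permutation equivariant.

Temporal dependence violates the first condition, a limitation that the GLADE paper notes for its own benchmarks. The natural replacement is stationarity. However, a stationary stream may change regime just after calibration ends, and its inliers may then look exactly like outliers. Mixing conditions exclude this behavior, but the resulting guarantees depend on coefficients that the analyst rarely knows.

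We show that mixing is unnecessary for validity. Our procedure abstains unless each of the two samples looks steady over time. A stationary stream can still mislead it, but only at times that are followed by many abstentions. Those abstentions pay for the errors.

**Contributions.**

1. **Validity under stationarity.** Theorem 1 gives $\mathrm{FDR}\le\alpha$ with exchangeability weakened to stationarity and no symmetry required of the learner. It holds for any data-dependent choice among the certified regions.
2. **Retained power.** Theorem 2 shows that on mixing streams, with high probability, every sufficiently large BH rejection set is certified at the original level $\alpha$.
3. **Matching limits.** Theorem 3 shows that the minimum number of outliers is of order $\alpha^{-3}$, up to a logarithmic factor. Theorem 4 treats bursts and adversarial outliers, with a sharp threshold for the calibration size.

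**Related work.** (1) **Conformal outlier testing.** Bates et al. (2023) established FDR control for conformal p-values, and Marandon et al. (2024) extended it to symmetric pooled learning. Bai & Jin (2024) and Gui et al. (2025) allow more adaptive learning, while Sun et al. (2026) work with pairwise exchangeability. Gazin et al. (2024) and Song et al. (2026) bound false discoveries simultaneously over thresholds. All of these results assume a form of exchangeability. Our certificate uses the part of the error budget that BH leaves unspent when outliers are present, as do Solari & Goeman (2017) and Ramdas (2026) for other purposes.

(2) **Conformal inference under dependence.** Chernozhukov et al. (2018), Oliveira et al. (2024), Barber & Pananjady (2026) and Zhai et al. (2026) study coverage for time series under weak-dependence conditions or with dependence-related error terms. Rebjock et al. (2021) study online FDR control for anomalies, starting from valid p-values. We know of no earlier finite-sample FDR guarantee for calibration-based outlier testing that covers every stationary inlier process.

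(3) **Prediction at selected times.** Morvai & Weiss (2005), Drucker (2013) and Qiao & Valiant (2019) show that a forecaster who chooses when to predict can succeed under very weak assumptions. This is the closest precedent for our use of abstention. Here the test window is prescribed, is contaminated, and may be longer than the clean history. Our averaging lemma is the standard covering step in proofs of the ergodic theorem (Katznelson & Weiss, 1982).

## 2 Certified Testing on a Stationary Stream

### 2.1 Problem setup

We observe calibration inliers $X_1,\dots,X_n$ and test points $X_{n+1},\dots,X_{n+m}$ in $\mathbb R^d$, in order of arrival. Put $N=n+m$. The state $\theta_j$ is $1$ if $X_{n+j}$ is an outlier and $0$ otherwise. There are $m_0$ test inliers and $m_1=m-m_0$ outliers. For a rejection set $\widehat{\mathcal R}\subseteq\{1,\dots,m\}$, define

$$
\mathrm{FDP}=\frac{\sum_{j\in\widehat{\mathcal R}}(1-\theta_j)}{1\vee|\widehat{\mathcal R}|},\qquad
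\mathrm{FDR}=\mathbb E[\mathrm{FDP}],\qquad
\mathrm{AP}=\mathbb E\Big[\frac{\sum_{j\in\widehat{\mathcal R}}\theta_j}{1\vee m_1}\Big].
$$

Throughout, $0<\alpha\le1/2$.

Let $\mathcal Z$ denote side information, such as GLADE's training and auxiliary samples. Let $\mathcal B$ be a class of regions determined by $\mathcal Z$. As usual, suprema over $\mathcal B$ are assumed measurable. For $B\in\mathcal B$, write

$$
q(B)=\frac1n\sum_{i\le n}\mathbf 1\{X_i\in B\},\quad
R(B)=\sum_{j\le m}\mathbf 1\{X_{n+j}\in B\},\quad
V(B)=\sum_{j:\theta_j=0}\mathbf 1\{X_{n+j}\in B\}.
$$

A finite sequence $(Y_1,\dots,Y_M)$ is *stationary* if $(Y_1,\dots,Y_{M-1})$ and $(Y_2,\dots,Y_M)$ have the same law.

**Example 1 (Conformal BH fails under stationarity).** Let every observation be an inlier, with $X_i=U+i\epsilon \bmod 1$ and $U$ uniform on $[0,1]$. This sequence is stationary, and it is increasing with probability at least $1-N\epsilon$. With the score $S(x)=x$ and $n+1\ge1/\alpha$, BH then rejects everything. Hence $\mathrm{FDR}\ge1-N\epsilon$.

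A permutation-equivariant learner can also sort these observations and output any prescribed score vector. Letting $\epsilon\downarrow0$ shows that a valid rule seeing only the scores of an unrestricted learner can reject with probability at most $\alpha$, whatever those scores are. This is why our certificate examines a class of regions.

### 2.2 The certified procedure

For $x,y\ge0$, write $x\approx_\tau y$ when $|\sqrt x-\sqrt y|\le\tau$. Also put $\Gamma_b(x)=2b\sqrt x+b^2$. Fix a tolerance $\tau>0$ and suppose that $\alpha n>8$.

**Step 1. Learning.** Fit any scores whose upper level sets belong to $\mathcal B$. Fitting and selection may use all observations, their order, and their calibration or test roles.

**Step 2. Steadiness check.** Call $x_1,\dots,x_L$ *steady* if, for every $B\in\mathcal B$ and every interval $J\subseteq\{1,\dots,L\}$,

$$
\sum_{i\in J}\mathbf 1\{x_i\in B\}\ \approx_\tau\ \frac{|J|}{L}\sum_{i=1}^L\mathbf 1\{x_i\in B\}. \tag{1}
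$$

Check the calibration sample and the test sample separately. If either fails, certify nothing.

**Step 3. Certification.** Define

$$
b(w)=9\tau(m/w)^{3/2},\qquad w_1=\min\{m,\lfloor n/8\rfloor\},\qquad c=(\alpha n-8)/24,
$$

and set $b_1=b(w_1)$ and $r_0=25\,b(c)^2$. When both samples are steady, certify every $B\in\mathcal B$ satisfying

$$
R(B)\ge r_0,\qquad q(B)\le\tfrac12,\qquad
\{m-(1-\alpha)R(B)\}\,q(B)+\Gamma_{b_1}(R(B))\le\alpha R(B). \tag{2}
$$

Report the test points in any one certified region, or report nothing.

**Remark 1.** Suppose that GLADE's router is determined by $\mathcal Z$, its local models are logistic, and its anchor is either logistic or determined by $\mathcal Z$. Take $\mathcal B$ to be the level sets over all coefficients and shrinkage weights. Its VC dimension is polynomial in $d$ and the number of auxiliary categories (Karpinski & Macintyre, 1997).

## 3 Theory: Validity, Retained Power, and the Cost of Stationarity

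All proofs are in Appendix A.

### 3.1 Finite-sample validity

**Assumption 1 (Conditional stationarity of inliers).** Given $\mathcal Z$, the states and the outlier values, the $n+m_0$ inliers form a stationary sequence when listed in order of arrival.

This describes outliers inserted into an inlier stream, as attack flows are inserted into benign traffic. Their positions and values are arbitrary. When $\mathcal Z$ consists of the training and auxiliary samples, it is GLADE's Assumption 1 with "exchangeable" weakened to "stationary".

**Theorem 1 (FDR control under stationarity).** *Under Assumption 1, for every class $\mathcal B$ and every $\tau>0$,*

$$
\mathbb E\Big[\max_{B\text{ certified}}\frac{V(B)}{R(B)}\Big]\le\alpha,
$$

*where an empty maximum is zero. In particular, $\mathrm{FDR}\le\alpha$ however the reported region is chosen.*

The proof slides the inlier stream past the fixed outliers. If the check passes at three well-separated shifts, the outlier counts cancel between shifts and force $V(B)$ to be close to $m_0q(B)$. Otherwise the procedure abstains at enough later shifts to offset its errors.

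The argument also covers outliers that overwrite inliers at random times.

**Corollary 1 (Random overwriting).** *Given $\mathcal Z$, let $(Y_1,\dots,Y_N)$ be stationary and let the states be i.i.d. Suppose that the states and outlier values are jointly independent of $Y$, and that $X_i=Y_i$ at every inlier position. Use $\tau$ in Step 2 and $4\tau$ in Step 3. If $\mathcal B$ has VC dimension at most $v$, the expectation in Theorem 1 is at most $\alpha+4m(m+1)^ve^{-\tau^2}$.*

### 3.2 Power retained by certification

For a score $S$, the conformal p-values are

$$
p_j=\frac{1+\#\{i\le n:S(X_i)\ge S(X_{n+j})\}}{n+1}.
$$

The $\beta$-mixing coefficient of a sequence at lag $\ell$ is the largest total variation distance, over $i$, between the joint law of $(x_j)_{j\le i}$ and $(x_j)_{j\ge i+\ell}$ and the product of their laws.

**Theorem 2 (Certification of BH discoveries).**

*(a) Suppose both samples are steady. Let $S$ be any score with upper level sets in $\mathcal B$, and let BH at level $\gamma\le\alpha$ make $R\ge r_0$ rejections with $S$. Its rejection region is certified if*

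$$
R\ge(6b_1m/\alpha)^{2/3},\qquad\text{or if}\qquad \gamma<\alpha\ \text{ and }\ R\ge 9b_1^2/(\alpha-\gamma)^2 .
$$

*(b) Let $\mathcal B$ have VC dimension at most $v$. Given $\mathcal Z$, suppose that each of the two samples is stationary, with mixing coefficient at most $\beta$ at lag $\ell$. If*

$$
\tau^2\ge16\ell\{v\log(2N+1)+\log(8N^2/\delta)\},
$$

*then both are steady with probability at least $1-\delta-N\beta$. If each sample is exchangeable, this holds with $\ell=1$ and $\beta=0$.*

Part (b) treats the states as random. It covers the i.i.d. mixture model of GLADE's simulations, as well as a fixed test sample in uniformly random order.

For example, fix $\alpha$ and $v$, and let $n\asymp m$. On i.i.d. streams we may take $\tau^2\asymp\log N$. With probability at least $1-1/N$, GLADE's rejection set is then certified *unchanged* whenever it has at least $Cm^{2/3}(\log N)^{1/3}$ elements. Certification therefore costs $o(1)$ in average power when $m_1\asymp m$. At any fixed level $\gamma<\alpha$, $O(\log N)$ rejections suffice. For geometrically mixing streams, replace $\log N$ by $\log^2N$.

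Part (a) holds for all scores at once, so the analyst may report the largest certified set among GLADE's candidates and its anchor. Mixing is used only to show that the check passes. A poor choice of $\tau$ can lose power, but it cannot invalidate Theorem 1.

### 3.3 The cost of stationarity

The certificate excludes small rejection sets, and it abstains when outliers arrive in bursts. We show that restrictions of both kinds are necessary.

Let $\mathsf M(\rho)$ be the model in which all inliers equal $0$, all outliers equal $1$, and the states are i.i.d. Bernoulli$(\rho)$. In this model BH finds every outlier once $m_1\ge m/\{\alpha(n+1)\}$.

**Theorem 3 (A cubic law).** *Let $r\ge1$ and $m\ge3000r^2$. Say that a procedure detects $r$ outliers if $\mathrm{AP}\ge0.9$ in $\mathsf M(\rho)$ for every $\rho\in[3r/(4m),\,r/m]$.*

*(a) If a possibly randomized procedure has $\mathrm{FDR}\le\alpha$ under every law satisfying Assumption 1 and detects $r$ outliers, then*

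$$
r\ge\Big(\frac{m}{20\alpha(n+2m)}\Big)^3 .
$$

*(b) For $n=m$, the certified procedure with suitable $\mathcal B$ and $\tau$ detects $r$ outliers whenever $r\ge C\alpha^{-3}\log N$, where $C$ is an absolute constant.*

With a long calibration sample, the test sample need not be checked, and the outliers may react to the inliers.

**Assumption 2 (Stationary background).** There is a sequence $(Y_1,\dots,Y_N)$, stationary given $\mathcal Z$, whose first $n$ terms are the calibration sample. The test inliers are terms of $(Y_{n+1},\dots,Y_N)$ with distinct indices.

Here an adversary who sees all of $Y$ may delete, overwrite and reorder test points. Assumption 1 implies Assumption 2, by Lemma A.1 below.

**Theorem 4 (Bursts and adversarial outliers).**

*(a) Let $g=\lceil m(1-\alpha)/\alpha\rceil<n$ and $b_2=\tau\{\sqrt2+4\sqrt{m/(n-g)}\}$. Certify $B$ if the calibration sample is steady and*

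$$
\big(\sqrt{mq(B)}+b_2\big)^2\le\alpha R(B).
$$

*Then the conclusion of Theorem 1 holds under Assumption 2.*

*(b) Let $P_u$ be the model in which all inliers equal $0$, and $r$ outliers equal to $1$ occupy test positions $u+1,\dots,u+r$. Every procedure with $\mathrm{FDR}\le\alpha$ under Assumption 1 satisfies*

$$
\frac1{m-r+1}\sum_{u=0}^{m-r}P_u(\widehat{\mathcal R}\ne\varnothing)\le\frac{\alpha N}{m-r+1}.
$$

Suppose that $m/N\to\nu$, $r\to\infty$ and $r=o(m)$. If $\nu<\alpha$, part (a) with $\mathcal B=\{\{1\}\}$ and fixed $\tau$ eventually finds every such burst. If $\nu>\alpha$, part (b) bounds the limiting power of every valid procedure, averaged over locations, by $\alpha/\nu<1$. The threshold $m/N=\alpha$ is therefore sharp. Theorems 1 and 2 give power beyond this threshold because they also use steadiness of the test sample.

## 4 Discussion

Finite-sample FDR control for OOD testing is possible with neither exchangeability nor mixing, and with no asymptotic loss of power on well-behaved streams.

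The result has limits. When exchangeability is known to hold, GLADE's theorem still permits unrestricted score classes and small rejection sets; Example 1 and Theorem 3 explain why we give these up. Our constants are also very conservative, with $r_0\approx2.8\times10^7\,\tau^2\{m/(\alpha n)\}^3$. Certificate (2) is therefore vacuous at the sample sizes of GLADE's experiments, although Theorem 4(a) has much smaller constants. Finally, check (1) takes polynomial time for a finite list of scores but may be expensive for a parametric class. Better constants and efficient checks remain open.

## References

- Anonymous (2026). GLADE: Adaptive structural transfer for powerful out-of-distribution testing. Under review, ICLR 2027.
- Bai, T. & Jin, Y. (2024). Optimized conformal selection. arXiv:2411.17983.
- Barber, R. F. & Pananjady, A. (2026). Predictive inference for time series: why is split conformal effective despite temporal dependence? *ALT*.
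- Bates, S., Candès, E., Lei, L., Romano, Y. & Sesia, M. (2023). Testing for outliers with conformal p-values. *Ann. Statist.* 51.
- Benjamini, Y. & Hochberg, Y. (1995). Controlling the false discovery rate. *JRSS B* 57.
- Boucheron, S., Bousquet, O. & Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9.
- Chernozhukov, V., Wüthrich, K. & Zhu, Y. (2018). Exact and robust conformal inference methods for predictive machine learning with dependent data. *COLT*.
- Drucker, A. (2013). High-confidence predictions under adversarial uncertainty. *ACM Trans. Comput. Theory* 5.
- Gazin, U., Blanchard, G. & Roquain, E. (2024). Transductive conformal inference with adaptive scores. *AISTATS*.
- Gui, Y., Jin, Y., Nair, Y. & Ren, Z. (2025). ACS: An interactive framework for conformal selection. arXiv:2507.15825.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA* 58.
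- Karpinski, M. & Macintyre, A. (1997). Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *JCSS* 54.
- Katznelson, Y. & Weiss, B. (1982). A simple proof of some ergodic theorems. *Israel J. Math.* 42.
- Marandon, A., Lei, L., Mary, D. & Roquain, E. (2024). Adaptive novelty detection with false discovery rate guarantee. *Ann. Statist.* 52.
- Morvai, G. & Weiss, B. (2005). Prediction for discrete time series. *Probab. Theory Relat. Fields* 132.
- Oliveira, R. I., Orenstein, P., Ramos, T. & Romano, J. V. (2024). Split conformal prediction and non-exchangeable data. *JMLR* 25.
- Qiao, M. & Valiant, G. (2019). A theory of selective prediction. *COLT*.
- Ramdas, A. (2026). Anchored multiple testing: a transparent use of e-closure to improve FDR procedures. arXiv:2610.11279.
- Rebjock, Q., Kurt, B., Januschowski, T. & Callot, L. (2021). Online false discovery rate control for anomaly detection in time series. *NeurIPS*.
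- Solari, A. & Goeman, J. (2017). Minimally adaptive BH. *Biom. J.* 59.
- Song, Z., Jin, Y. & Candès, E. (2026). Everywhere valid bounds on false discovery proportions in conformal inference. arXiv:2605.20726.
- Sun, R., Sun, W. & Zhao, Z. (2026). Structure-adaptive conformal inference for large-scale out-of-distribution testing. arXiv:2605.26429.
- Zhai, P. S., Cheng, M. & Wu, W. B. (2026). Conformal coverage of time series: validity and inference. arXiv:2609.33868.

## A Proofs of the Main Results

### A.1 Preliminary tools

We use four elementary rules.

- **(S1)** If $x\approx_\epsilon y\approx_\eta z$, then $x\approx_{\epsilon+\eta}z$.
- **(S2)** If $x\approx_\epsilon y$ and $\lambda\ge0$, then $\lambda x\approx_{\epsilon\sqrt\lambda}\lambda y$.
- **(S3)** If $x_i\approx_{\epsilon_i}y_i$ for each $i$, then $\sum x_i\approx_\epsilon\sum y_i$, where $\epsilon^2=\sum\epsilon_i^2$.
- **(S4)** If $x\approx_\epsilon y$, then $|x-y|\le\Gamma_\epsilon(x)$.

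Rule (S3) is the Euclidean triangle inequality for the vectors $(\sqrt{x_i})$ and $(\sqrt{y_i})$.

**Lemma A.1 (Extension).** *A stationary sequence $(Y_1,\dots,Y_M)$ extends to an infinite stationary sequence.*

*Proof.* Generate each new term from the preceding $M-1$ terms, using the conditional law of $Y_M$ given $(Y_1,\dots,Y_{M-1})$. The windows of length $M$ form a Markov chain, and stationarity makes its initial law invariant. ∎

**Lemma A.2 (Averaging).** *Let $L_t\in[0,1]$, $t\ge n$, have a common mean. Suppose that, almost surely, every $t$ starts a block of at most $H$ consecutive times on which $L$ averages at most $\alpha$. Then $\mathbb EL_n\le\alpha$.*

*Proof.* Tile the first $T$ times from the left by such blocks. Fewer than $H$ times remain, so the total is at most $\alpha T+H$. Take expectations, divide by $T$, and let $T\to\infty$. ∎

### A.2 Three steady shifts determine the inlier count

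The next lemma is deterministic. Let $y_i\ge0$ and $0=O_0\le\dots\le O_m$. Let $a_0=0$ and $a_j-a_{j-1}\in\{0,1\}$. Define

$$
F(u,v)=\sum_{u<i\le v}y_i,\qquad q_t=\frac{F(t-n,t)}n,\qquad R_j^t=O_j+F(t,t+a_j).
$$

Call $t$ *regular* if

- (i) $F(u,v)\approx_\tau(v-u)q_t$ whenever $t-n\le u\le v\le t$, and
- (ii) $R_j^t\approx_\tau(j/m)R_m^t$ for every $0\le j\le m$.

**Lemma A.3.** *Let $1\le w\le m$ be an integer. Suppose that $t,t_1,t_2$ are regular, with $t_1-t\ge w$, $t_2-t_1\ge w$ and $t_2-t\le n/2$. Then*

$$
|F(t,t+a_m)-a_mq_t|\le\Gamma_{b(w)}(R_m^t).
$$

*Proof.* Put $k=m/w\ge1$, $s=t_1-t$, $R=R_m^t$, $R'=R_m^{t_1}$ and $V=F(t,t+a_m)\le R$. Since $2w\le n/2$, we have $m/n\le k/4$.

*The calibration rates agree.* The interval $(t_2-n,t]$ has length $h\ge n/2$ and lies in the calibration windows of both $t$ and $t_2$. Hence $hq_t\approx_{2\tau}hq_{t_2}$. As $a_m/h\le k/2$, rule (S2) gives

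$$
a_mq_t\approx_{\tau\sqrt{2k}}a_mq_{t_2}. \tag{3}
$$

*The test totals agree.* The intervals $(t,t+a_w]$ and $(t_1,t_1+a_w]$ have equal length and lie in $(t_2-n,t_2]$. Their $F$-values are therefore related by $\approx_{2\tau}$. Adding $O_w$ to both gives $R_w^t\approx_{2\tau}R_w^{t_1}$. By (ii), $R/k\approx_{4\tau}R'/k$, and so $R\approx_{4\tau\sqrt k}R'$.

*All windows of length $s$ agree.* Using (ii) again, we get $R_j^t\approx_\eta R_j^{t_1}$ for every $j$, with $\eta=6\tau\sqrt k$. The term $O_j$ cancels in the difference:

$$
R_j^{t_1}-R_j^t=F(t+a_j,t+a_j+s)-F(t,t+s).
$$

The sequence $a_j$ visits every integer from $0$ to $a_m$, and $R_j^t\le R$. Thus (S4) gives

$$
|F(t+a,t+a+s)-F(t,t+s)|\le\Gamma_\eta(R),\qquad 0\le a\le a_m. \tag{4}
$$

*Summing the windows.* Write $a_m=e+ps$ with integers $0\le e<s$ and $0\le p\le k$. Set $V^\circ=F(t,t+e)+pF(t,t+s)$. By (4),

$$
|V-V^\circ|\le k\Gamma_\eta(R)=12k^{3/2}\tau\sqrt R+36k^2\tau^2. \tag{5}
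$$

Since $V\le R$, it follows that $\sqrt{V^\circ}\le\sqrt R+6k^{3/2}\tau$.

Both intervals defining $V^\circ$ lie in $(t_2-n,t_2]$. By (i), (S2) and (S3), $V^\circ\approx_{\tau\sqrt{1+p}}a_mq_{t_2}$. Combining this with (3) and $1+p\le2k$ gives $V^\circ\approx_{3\tau\sqrt k}a_mq_t$. By (S4),

$$
|V^\circ-a_mq_t|\le6\tau\sqrt{kR}+36k^2\tau^2+9k\tau^2.
$$

Adding (5) yields $|V-a_mq_t|\le18k^{3/2}\tau\sqrt R+81k^2\tau^2\le\Gamma_{b(w)}(R)$. ∎

### A.3 Finite-sample FDR control

**Proof of Theorem 1.** Condition on $\mathcal Z$, the states and the outlier values. Extend the inliers to $(Y_i)_{i\ge1}$ by Lemma A.1.

For $t\ge n$, form a shifted data set. Its calibration sample is $Y_{t-n+1},\dots,Y_t$. Its test sample keeps the outliers in place and fills the other positions with $Y_{t+1},\dots,Y_{t+m_0}$. Say that $t$ *passes* if both samples are steady. Let $L_t$ be the largest FDP of a certified region in this data set, or zero if there is none. The $L_t$ are identically distributed, and $L_n$ is the quantity in the theorem.

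Fix $B$ and put $y_i=\mathbf 1\{Y_i\in B\}$. Among the first $j$ test positions, let $a_j$ count the inliers and let $O_j$ count the outliers in $B$. Every passing time is then regular. So if $t,t_1,t_2$ pass and are spaced as in Lemma A.3, the data set at time $t$ satisfies

$$
V(B)\le m_0q(B)+\Gamma_{b(w)}(R(B))\qquad\text{for all }B\in\mathcal B. \tag{6}
$$

*From counts to FDP.* Let $B$ be certified at such a time $t$, and put $D=V-\alpha R$. The region contains $R-V$ outliers, so $m_0\le m-(1-\alpha)R+D$. Substituting this into (6) and using (2) gives

$$
(1-q)D\le\Gamma_{b(w)}(R)-\Gamma_{b_1}(R).
$$

If $w=w_1$, this shows that $L_t\le\alpha$.

For general $w$, the bounds $q\le1/2$ and $R\ge r_0$ give $D/R\le4\epsilon+2\epsilon^2$, where $\epsilon=b(w)/\sqrt{r_0}=\frac15(c/w)^{3/2}$. This is at most $5\epsilon$ when $w\ge c$. Hence

$$
L_t\le\alpha+\varphi(w),\qquad\varphi(w)=\min\{1,(c/w)^{3/2}\}. \tag{7}
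$$

Set $\varphi(0)=1$, so that (7) is trivially true for $w=0$. Since $\varphi$ is nonincreasing,

$$
\sum_{w\ge0}\varphi(w)\le1+\int_0^\infty\varphi(x)\,dx=1+3c.
$$

*Abstentions pay for the excess.* We verify the hypothesis of Lemma A.2 with $H=\lfloor n/2\rfloor+1$. If $L_t\le\alpha$, use the block $\{t\}$. Otherwise $t$ passes. List the passing times in $\{t,\dots,t+H-1\}$ as $t=u_1<\dots<u_P$.

If $P>2w_1$, the triple $(u_1,u_{1+w_1},u_{1+2w_1})$ would give $L_t\le\alpha$. Therefore $P\le2w_1\le n/4$.

For each $i$, put $w=\lfloor(P-i)/2\rfloor\le m$. Inequality (7) holds at $u_i$, using the triple $(u_i,u_{i+w},u_{i+2w})$ when $w\ge1$. Each value of $w$ occurs at most twice, and $L$ vanishes at times that do not pass. Thus

$$
\sum_{u=t}^{t+H-1}L_u\le\alpha P+2(1+3c)\le\frac{\alpha n}4+2+\frac{\alpha n-8}4=\frac{\alpha n}2\le\alpha H.
$$

Lemma A.2 gives $\mathbb EL_n\le\alpha$ conditionally, and hence unconditionally. ∎

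The next two proofs use a tail bound. If $W$ is binomial or hypergeometric with mean $\mu$, then

$$
\mathbb P(W\not\approx_\tau\mu)\le2e^{-\tau^2}. \tag{8}
$$

Indeed, Chernoff's method bounds either tail at $x$ by $\exp\{-(x\log(x/\mu)-x+\mu)\}$. The hypergeometric moment generating function is at most the binomial one (Hoeffding, 1963, Theorem 4), so the bound covers both cases. The inequality $\log z\ge2(1-z^{-1/2})$ then gives $x\log(x/\mu)-x+\mu\ge(\sqrt x-\sqrt\mu)^2$.

**Proof of Corollary 1.** Work given $\mathcal Z$, and put $\rho_0=\mathbb P(\theta_j=0)$. At shift $t$, an inlier at test position $j$ is now $Y_{t+j}$. Call $t$ *typical* if

$$
\sum_{i\le j}(1-\theta_i)\mathbf 1\{Y_{t+i}\in B\}\approx_\tau\rho_0\sum_{i\le j}\mathbf 1\{Y_{t+i}\in B\}
$$

for all $j\le m$ and all $B\in\mathcal B\cup\{\mathbb R^d\}$. Conditioning on $Y$ and using Sauer's lemma and (8), the time $n$ is atypical with probability at most $4m(m+1)^ve^{-\tau^2}$.

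Now condition on the states and outlier values. Require a passing time to be typical as well, and set $L_t=0$ at all other times. Apply Lemma A.3 with $y_i=\rho_0\mathbf 1\{Y_i\in B\}$ and $a_j=j$, writing $\widetilde R_j$ for its prefix counts. The actual prefix counts $R_j$ satisfy

$$
\widetilde R_j\approx_\tau R_j\approx_\tau(j/m)R\approx_\tau(j/m)\widetilde R_m.
$$

Passing times are therefore regular with tolerance $3\tau$.

Let $b=b(w)$, computed with $\tau$, and let $\widetilde V=F(t,t+m)$. The lemma gives $|\widetilde V-\rho_0mq|\le\Gamma_{3b}(\widetilde R_m)$. Since $\widetilde R_m\approx_\tau R$ and $\widetilde V\approx_\tau V\le R$, we obtain $|V-\rho_0mq|\le\Gamma_{3b+\tau}(R)$.

In particular, $\sqrt{\rho_0mq}\le\sqrt R+3b+\tau$. Typicality also gives $m_0q\approx_\tau\rho_0mq$. By (S4) and $b\ge9\tau$,

$$
|V-m_0q|\le\Gamma_{3b+2\tau}(R)\le\Gamma_{4b}(R).
$$

This is (6) with $4\tau$ in place of $\tau$, so the rest of the proof of Theorem 1 applies. Adding the probability that $n$ is atypical completes the proof. ∎

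### A.4 Retained power

**Proof of Theorem 2.** (a) Let $B=\{S\ge s_*\}$, where $s_*$ is the smallest rejected score. Then $R(B)=R$, and the definition of BH gives

$$
q\le\frac{nq+1}{n+1}\le\frac{\gamma R}m\le\frac12.
$$

Since $R\le m$, either size condition implies $\sqrt R\ge b_1$. Hence $\Gamma_{b_1}(R)\le3b_1\sqrt R$.

Under the first condition, $3b_1\sqrt R\le\alpha R^2/(2m)$, while $\{m-(1-\alpha)R\}q\le\alpha R-\alpha R^2/(2m)$. Under the second, $3b_1\sqrt R\le(\alpha-\gamma)R$, while $mq\le\gamma R$. In both cases (2) holds.

(b) We use the Vapnik–Chervonenkis relative deviation inequalities (Boucheron et al., 2005, Theorem 5.1) with Sauer's lemma. For the empirical law $P_s$ of $s$ i.i.d. draws from $P$, each of

$$
\sup_B\frac{P(B)-P_s(B)}{\sqrt{P(B)}}\qquad\text{and}\qquad\sup_B\frac{P_s(B)-P(B)}{\sqrt{P_s(B)}}
$$

exceeds $x/\sqrt s$ with probability at most $4(2s+1)^ve^{-x^2/4}$. Outside these two events, $sP_s(B)\approx_x sP(B)$ for all $B$.

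Split each sample into residue classes modulo $\ell$. A class of size $s$ is within total variation distance $(s-1)\beta$ of an i.i.d. sample. Apply the inequality above, with $x=\tau/(2\sqrt\ell)$, to every run of consecutive terms in a class. There are at most $N^2$ runs in total, so the failure probability is at most $\delta+N\beta$.

On the complementary event, consider a sample of length $L$ with marginal law $P$. Every interval $J$ is a disjoint union of at most $\ell$ runs. By (S3), its count in $B$ is $\approx_{\tau/2}|J|P(B)$. Applying this to both $J$ and $\{1,\dots,L\}$ proves (1).

For an exchangeable sample, condition on its multiset of values. The class has at most $(N+1)^v$ traces on it, and each interval count is hypergeometric, with mean equal to the right side of (1). By (8), the total failure probability is at most $2N^2(N+1)^ve^{-\tau^2}\le\delta$. ∎

### A.5 The cubic law

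**Proof of Theorem 3.** (a) We hide a rising rate of unusual inliers behind a falling rate of outliers.

*Construction.* Put $\rho=r/m$ and $T=n+2m$. Let $f$ be $T$-periodic on the integers, with $f(x)=0$ for $-(n+m)<x\le0$ and $f(x)=\rho x/m$ for $1\le x\le m$. Draw $U$ uniformly from $\{0,\dots,T-1\}$. Given $U$, let the inliers $Y_i$ be independent Bernoulli$(f(i-n-U))$ variables. This sequence is stationary.

Independently, let the $\theta_j$ be independent Bernoulli$(g_j)$ variables, with $g_j=\rho(1-j/m)$. All outliers equal $1$. Assumption 1 holds.

*Reduction to independent positions.* Condition on $U=u$, where $0\le u\le mr^{-1/3}/4$. The calibration sample is then identically zero. Put $f_j=\rho(j-u)_+/m$. Let $Q$ be the law under which test positions are independent, and position $j$ is an outlier with probability $g_j$, an inlier equal to $1$ with probability $f_j$, and an inlier equal to $0$ otherwise.

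Given the states, an actual inlier at position $j$ equals $1$ with probability $f(a_j-u)$, where $a_j$ counts the inliers among the first $j$ positions. This differs from $f_j$ by at most $\rho m_1/m$. Replacing it by $f_j$ costs at most $\rho\,\mathbb Em_1\le r^2/m$ in total variation. Replacing $(1-g_j)f_j$ by $f_j$ costs at most a further $m\rho^2=r^2/m$. So the joint law of states and data is within $2r^2/m$ of $Q$.

Let $K$ be the number of ones in the test sample, and let $A$ be the number of rejected ones divided by $K\vee1$. At most $m_1$ rejections are correct, and every rejected zero is false. Hence

$$
\mathrm{FDP}\ge A-\frac{m_1}{K\vee1}. \tag{9}
$$

*Most ones are rejected.* Under $Q$, the test observations are independent with means $g_j+f_j=\rho\{1-\min(j,u)/m\}$. Compare them with $\mathsf M(\rho_u)$, where $\rho_u=\rho(1-u/m)\in[3\rho/4,\rho]$. Bounding each Kullback–Leibler divergence by the $\chi^2$ divergence gives

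$$
\mathrm{KL}\le\sum_{j<u}\frac{\{\rho(u-j)/m\}^2}{\rho_u(1-\rho_u)}\le\frac{4r(u/m)^3}{9(1-\rho)}\le\frac1{144(1-\rho)}.
$$

As $\rho\le1/3000$, Pinsker's inequality bounds the total variation distance by $0.059$. The mean of $A$ in $\mathsf M(\rho_u)$ is the average power. Therefore $\mathbb E_QA\ge0.841$.

*Many ones are inliers.* Couple each Bernoulli indicator of a one with a Poisson variable of the same mean, marking its points as outliers or inliers. This shows that $(m_1,K-m_1)$ is within total variation distance $\sum_j(g_j+f_j)^2\le r^2/m$ of a pair of independent Poisson variables. Their means are

$$
\lambda_1=\sum_jg_j\le\frac r2,\qquad\lambda_2=\sum_jf_j\ge\frac{9r}{32}.
$$

Given a positive total, the first Poisson variable is binomial with success probability $\lambda_1/(\lambda_1+\lambda_2)\le0.64$. Hence $\mathbb E_Q[m_1/(K\vee1)]\le0.64+r^2/m$.

*Conclusion.* By (9), $\mathbb E[\mathrm{FDP}\mid U=u]\ge0.201-3r^2/m\ge1/5$. There are at least $mr^{-1/3}/4$ admissible values of $u$. Thus $\alpha\ge mr^{-1/3}/(20T)$, which is the claim.

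(b) Take $\mathcal B=\{\{1\}\}$, and choose $\tau^2\asymp\log N$ as in Theorem 2(b), with $\ell=1$ and $\delta=0.01$. For $C$ large we have $\alpha n\ge16$, so $r_0=O(\alpha^{-3}\tau^2)$ and $b_1=O(\tau)$.

Here $q=0$ and $R=m_1$. On the steadiness event, all outliers are therefore certified once $m_1\ge\max\{r_0,9b_1^2/\alpha^2\}$. For $C$ large, this threshold is at most $r/2$, and Chebyshev's inequality gives $\mathbb P(m_1\ge r/2)\ge0.99$. Hence $\mathrm{AP}\ge0.98$. ∎

### A.6 Bursts and adversarial outliers

**Proof of Theorem 4.** (a) Condition on $\mathcal Z$ and extend $Y$ by Lemma A.1. Note that $m\le g<n$. Define $F_B$ and $q_t(B)$ as in Appendix A.2, with $y_i=\mathbf 1\{Y_i\in B\}$. Say that $t$ passes if $Y_{t-n+1},\dots,Y_t$ is steady, and consider the bound

$$
F_B(t,t+m)\le\big(\sqrt{mq_t(B)}+b_2\big)^2\qquad\text{for all }B\in\mathcal B. \tag{10}
$$

Set $L_t=0$ if $t$ does not pass, $L_t=\alpha$ if it passes and (10) holds, and $L_t=1$ otherwise. These variables depend only on $Y$ and are identically distributed. Since $V(B)\le F_B(n,n+m)$, every certified region has FDP at most $L_n$.

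Suppose $t$ passes, and let $t^*$ be the last passing time in $[t,t+m-1]$. Assume that some $t'\in(t^*,t^*+g]$ also passes. Then $t'\ge t+m$.

The calibration windows of $t$ and $t^*$ overlap in at least $n-g$ terms, and so do those of $t^*$ and $t'$. By steadiness, both $\sqrt{q_{t^*}(B)}$ and $\sqrt{q_{t'}(B)}$ are at most $\sqrt{q_t(B)}+4\tau/\sqrt{n-g}$. Moreover, $(t,t^*]$ lies in the window of $t^*$, and $(t^*,t+m]$ lies in the window of $t'$. Rule (S3) gives

$$
F_B(t,t+m)\approx_{\sqrt2\,\tau}(t^*-t)\,q_{t^*}(B)+(t+m-t^*)\,q_{t'}(B),
$$

and (10) follows.

Consequently, if $L_t=1$, no time in $(t^*,t^*+g]$ passes. The average of $L$ over $[t,t^*+g]$ is then at most $m/(m+g)\le\alpha$. Lemma A.2 with $H=m+g$ completes the proof.

(b) Let every observation be an inlier, and let the data be a uniformly random cyclic rotation of $r$ ones followed by $N-r$ zeros. This sequence is stationary. For each $0\le u\le m-r$, it equals the data of $P_u$ with probability $1/N$. Every rejection is false, so

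$$
\alpha\ge\mathrm{FDR}\ge\frac1N\sum_{u=0}^{m-r}P_u(\widehat{\mathcal R}\ne\varnothing).\qquad∎
$$
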